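# On the Slowest Discounting That Guarantees an Optimal Process in Bounded Aggregative Growth Models

Claude

*Autonomous unpublished manuscript*

We study a one-good growth model with bounded stocks, i.i.d. shocks and date $t$ utility $\beta_tu(c)$, where $u$ is concave and finite at zero and the weights $\beta_t$ are positive and nonincreasing. We determine exactly which weights guarantee an optimal process. If production functions may be non-concave or time dependent, the condition is $\sum\beta_t<\infty$. If they are concave and time invariant, it is $\beta_t=O(1/t)$. We also find the exact conditions when $u(c)=O(c^\alpha)$ at zero. For concave, time-invariant technologies under which some stock can grow, the critical exponent for the weights $(1+t)^{-\gamma}$ is $1/2$.

## 1. Introduction

This paper determines how far the existence theorem of Mitra and Nyarko (1991) can be extended to slower discounting. Their model permits uncertainty, time dependence and non-concave production. They show that the limit of finite-horizon optimal processes is optimal under a joint restriction on technology and preferences, called Condition E. When stocks are bounded and utility at date $t$ is $\beta_tu(c)$, Condition E holds in every economy precisely when $\sum\beta_t<\infty$. This leaves out the proportional discounting of Harvey (1995), and the hyperbolic weights of Weitzman (2001) when their exponent is at most one.

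We take the shocks to be i.i.d. and the weights to be nonincreasing. Each of the three features of the model may be allowed or ruled out, which gives eight classes of technologies. For each class we find the necessary and sufficient condition on the weights for every economy to have an optimal process. We do this for general nonnegative concave utility functions, and again for those of order $c^\alpha$ at zero.

Two conclusions stand out. First, summability cannot be weakened at all in the general model. For any non-summable weights and any non-constant utility function, there is a smooth, time-invariant technology, driven by a coin toss, under which every process is overtaken by an infinite margin. Second, for concave and time-invariant technologies summability can be weakened to $\beta_t=O(1/t)$, and no further. This needs no differentiability, Inada, productivity or moment assumption. If in addition some stock can grow with positive probability, the weights $(1+t)^{-\gamma}$ guarantee existence for $\gamma>1/2$ and fail to do so for $\gamma<1/2$.

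The closest earlier study of the weights is Mitra (1979), which treats variable discount rates for a deterministic, concave technology under regularity assumptions. Brock and Gale (1969) obtain a critical geometric discount factor under technical progress. Existence without discounting is known for regular technologies: see Brock and Mirman (1973) for the stochastic concave case and Majumdar and Mitra (1982) for the deterministic convex-concave case. Zaslavski (2014) treats deterministic problems with a turnpike property. General results on limits of finite-horizon solutions assume convergent utility sums (Schäl, 1975) or impose conditions on those solutions themselves (Cai and Nitta, 2008). Our economies may have infinite value and no turnpike. To our knowledge, neither the classification nor the exponent $1/2$ has been obtained before.

Several of our tools are classical. The deterministic concave counterexamples are variants of the cake-eating example of Gale (1967), and the one with power utility is standard. Claim 2 in the proof of Theorem 3.1 adapts the golden-rule comparison of Gale (1967) and Brock (1970). Our main estimate bounds the marginal value of the stock by the antichain argument that Erdős (1945) devised for the Littlewood–Offord problem, applied here to compositions of random concave maps.

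Section 2 describes the model. Section 3 gives the classification, and Section 4 treats productive technologies. The proofs are in Section 5, and Section 6 collects four lemmas.

## 2. The Model

### a) The Environment and the Technology

The shocks $r_1,r_2,\dots$ are i.i.d. with values in a compact metric space $\Omega$, and $r$ denotes a shock with their common law. A *technology* consists of this law and functions $f_t:\mathbb R_+\times\Omega\to\mathbb R_+$ such that:

(T.1) each $f_t$ is continuous;

(T.2) each $f_t(\cdot,r)$ is nondecreasing;

(T.3) there is $K>0$ with $f_t(x,r)<x$ for all $x\ge K$ and all $t,r$.

A *feasible process* $x$ from the initial stock $y_0\geq 0$ specifies investment $x_t\ge0$ and consumption $c_t\ge0$ as Borel functions of $r_1,\dots,r_t$, with
$$c_t+x_t=y_t,\qquad y_{t+1}=f_t(x_t,r_{t+1}).$$
The *pure accumulation process* $\{k_t\}$ is the stock process when nothing is consumed. We take $K\ge y_0$, so that $y_t\le k_t\le K$.

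The following restrictions are imposed only where stated.

**Condition C:** Each $f_t(\cdot,r)$ is concave.

**Condition D:** The technology is deterministic, that is, $\Omega$ is a single point.

**Condition TI:** The technology is time invariant, that is, $f_t=f$ for all $t$.

Under Condition C we have $f_t(\theta x,r)\ge\theta f_t(x,r)$ for $0\le\theta\le1$. We use this repeatedly.

### b) Preferences

Utility at date $t$ is $\beta_tu(c_t)$, where throughout:

(U.1) $u:\mathbb R_+\to\mathbb R_+$ is continuous, nondecreasing and concave, with $u(0)=0$;

(U.2) the weights $\beta_t$ are positive and nonincreasing.

Write $\bar u=u(K)$. For $0<\alpha\le1$ we also consider the following restriction.

**Condition H$_\alpha$:** For some $A$, $u(c)\le Ac^\alpha$ on $[0,K]$.

Condition H$_1$ says that marginal utility is finite at zero. An *economy* consists of a technology, a utility function and an initial stock.

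### c) Optimal Processes and the Limit Process

Let $U_T(x)=E\sum_{t=0}^T\beta_tu(c_t)$, and let $V_T$ be its supremum over feasible processes. A feasible process $x$ is

- *uniformly optimal* if $V_T-U_T(x)\to0$ (compare Hammond and Kennan, 1979);
- *optimal* if $\limsup_T[U_T(x')-U_T(x)]\le0$ for all feasible $x'$;
- *weakly maximal* if $\liminf_T[U_T(x')-U_T(x)]\le0$ for all feasible $x'$.

Each property implies the next. The second is the criterion used by Mitra and Nyarko.

Define functions on $[0,K]$ by $W_t^N=0$ for $t>N$ and
$$W_t^N(y)=\max_{0\le x\le y}\{\beta_tu(y-x)+EW_{t+1}^N(f_t(x,r))\},\qquad t\le N.\tag{2.1}$$
We use the following facts from Mitra and Nyarko (1991, Lemma 3.1, Theorems 3.1 and 4.1 with their proofs, and Corollary 3.3). The function $W_t^N$ is continuous and gives the maximal expected utility over dates $t,\dots,N$. For each $T$, the smallest maximizers in (2.1) generate a process $x^T$ with $U_T(x^T)=V_T$. The investments $x_t^T$ are nondecreasing in $T$, and their limits form a feasible process $\tilde x$, the *limit process*. By bounded convergence,
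$$\lim_{T\to\infty}U_S(x^T)=U_S(\tilde x)\quad\text{for each }S.\tag{2.2}$$

Their existence theorem states that $\tilde x$ is optimal under *Condition E*: some feasible process has $E\sum_t\beta_t[u(k_t)-u(c_t)]<\infty$. This holds whenever $\sum\beta_t<\infty$. Conversely, take $f(x)=\min\{x,1\}$, $y_0=1$ and $u(1)>0$. Then $k_t=1$ and $c_t\to0$, so Condition E requires $\sum\beta_t<\infty$.

## 3. The Exact Conditions on the Weights

**Condition B$_\alpha$:** $\sum_t\beta_t^{1/(1-\alpha)}<\infty$ if $0<\alpha<1$, and $\beta_t\to0$ if $\alpha=1$.

Each cell of the following table refers to the class of all economies that satisfy the conditions of its row and column.

| Conditions imposed on the technology | All $u$ | $u$ satisfying H$_\alpha$ |
|---|---|---|
| C and TI; or C, TI and D | $\sup_t t\beta_t<\infty$ | B$_\alpha$ |
| C; or C and D | $\sum\beta_t<\infty$ | B$_\alpha$ |
| D and TI | $\sum\beta_t<\infty$ | B$_\alpha$ |
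| D; or TI; or none | $\sum\beta_t<\infty$ | $\sum\beta_t<\infty$ |

**Theorem 3.1 (Classification):** *Fix weights satisfying (U.2) and one of these classes. The following are equivalent:*

*(i) the weights satisfy the condition in the table;*

*(ii) the limit process is uniformly optimal in every economy of the class;*

*(iii) every economy of the class has an optimal process;*

*(iv) every economy of the class has a weakly maximal process.*

When uncertainty and non-concavity are both allowed, no restriction on a non-constant utility function or on a positive initial stock can replace summability.

**Theorem 3.2 (Non-Existence for Every Utility Function):** *Let $\sum\beta_t=\infty$, and let $u$ satisfy (U.1) and not be identically zero. There is a time-invariant technology, with two equally likely shocks and $C^\infty$ production functions, that has the following property. For every $y_0>0$ and every feasible $x$, some feasible $x'$ satisfies $U_T(x')-U_T(x)\to+\infty$.*

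*Remarks:*

(i) For $\beta_t=(1+t)^{-\gamma}$, summability means $\gamma>1$, the first entry of the table means $\gamma\ge1$, and B$_\alpha$ means $\gamma>1-\alpha$.

(ii) Proportional discounting, $\beta_t=1/(1+t)$, therefore always yields an optimal process under C and TI. Dropping either condition destroys this guarantee, even without uncertainty.

(iii) Under TI and H$_1$, any weights tending to zero suffice if the technology is concave or deterministic. It is the combination of uncertainty and non-concavity that forces summability.

## 4. Productive Concave Technologies

Call a time-invariant technology *productive* if $P(f(\bar x,r)>\bar x)>0$ for some $\bar x>0$. This is a weak requirement. It allows, for example, every feasible stock process to converge to zero almost surely.

**Theorem 4.1 (Existence and Rate):** *Consider an economy with a productive technology satisfying C and TI. There is a constant $A$, independent of the weights, such that*
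$$V_T-U_T(\tilde x)\le A\sum_{n=0}^\infty\frac{\beta_{T+n}}{\sqrt{n+1}}\quad\text{for all }T.\tag{4.1}$$
*In particular, the limit process is uniformly optimal if $\sum_t\beta_t/\sqrt{t+1}<\infty$.*

The exponent $1/2$ cannot be improved.

**Theorem 4.2 (Sharpness of the Exponent):** *Let $\beta_t=(1+t)^{-\gamma}$ with $0\le\gamma<1/2$, and let $0<\eta<1-2\gamma$. Let $y_0=1$ and $f(x,r)=\min\{rx,1\}$, where $r$ equals $2$ or $1/2$ with equal probability. Let*
$$u(c)=[2+\log(1/c)]^{-\eta}\quad\text{for }0<c\le1,$$
*with $u(0)=0$ and $u$ continued along its tangent beyond $1$. Then no optimal process exists.*

*Remark:* For productive technologies these results locate the critical exponent, but they are not a full characterization. We do not decide the case $\gamma=1/2$, nor whether the economy of Theorem 4.2 has a weakly maximal process.

## 5. Proofs

A superscript minus denotes a left derivative. Under Condition C, induction in (2.1) shows that each $W_t^N$ is concave and nondecreasing. In that case define the marginal value of the whole stock by
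$$e_t^N(y)=y\,(W_t^N)^-(y),\qquad e_t^N(0)=0,\qquad M_t=\sup_N\ \sup_{0\le y\le K}e_t^N(y).$$
By Lemma A.2, the limit process is uniformly optimal if $M_t\to0$.

The first proof uses Theorems 3.2 and 4.1, whose proofs are independent of it.

### Proof of Theorem 3.1

Clearly (ii) implies (iii), and (iii) implies (iv). Claims 1–4 show that (i) implies (ii).

**Claim 1:** *If $\sum\beta_t<\infty$, then $\tilde x$ is uniformly optimal.*

*Proof:* Apply Lemma A.1 with $b=0$ and $\epsilon_S=\bar u\sum_{t>S}\beta_t$.

**Claim 2:** *Under D, TI, H$_\alpha$ and B$_\alpha$, $\tilde x$ is uniformly optimal.*

*Proof:* Let $\bar k=\sup_tk_t$. Let $\hat x$ maximize $f(x)-x$ on $[0,\bar k]$, with maximum $\hat c\ge0$. Every feasible process satisfies
$$c_t\le\hat c+y_t-y_{t+1}.$$

Suppose $\hat c=0$. Then $\sum c_t\le K$, and Hölder's inequality gives
$$\sum_{t>S}\beta_tu(c_t)\le AK^\alpha\Big(\sum_{t>S}\beta_t^{1/(1-\alpha)}\Big)^{1-\alpha}.$$
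For $\alpha=1$ the bound is $AK\beta_{S+1}$. So Lemma A.1 applies with $b=0$.

Suppose $\hat c>0$, and let $p=u^-(\hat c)$. Concavity and summation by parts give
$$\sum_{t=S+1}^T\beta_t[u(c_t)-u(\hat c)]\le p\sum_{t=S+1}^T\beta_t(y_t-y_{t+1})\le pK\beta_{S+1}.$$
Also $k_t\ge\hat x$ for some $t$. Otherwise the monotone sequence $k_t$ would increase to $\bar k=\hat x$, giving $f(\hat x)=\hat x$. Hence it is feasible to consume $\hat c$ at all large dates, and Lemma A.1 applies with $b=u(\hat c)$.

**Claim 3:** *Under C, H$_\alpha$ and B$_\alpha$, $\tilde x$ is uniformly optimal.*

*Proof:* Fix $\epsilon>0$ and $N$. Suppose $e_t^N(y)>\epsilon$, and let $p$ and $c$ be as in Lemma A.2(b). Then $p>\epsilon/K$. If $c>0$, we have
$$(\epsilon/K)c\le pc\le\beta_tcu^-(c)\le\beta_tu(c)\le\beta_tAc^\alpha.$$
For $\alpha<1$ this gives $c^{1-\alpha}\le\beta_tAK/\epsilon$. Hence $pc\le A_\epsilon\beta_t^{1/(1-\alpha)}$, with $A_\epsilon$ independent of $t,N,y$. By Lemma A.2(b),
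$$\sup_ye_t^N(y)\le\max\Big\{\epsilon,\ \sup_ye_{t+1}^N(y)+A_\epsilon\beta_t^{1/(1-\alpha)}\Big\}.$$
Backward induction yields $M_t\le\epsilon+A_\epsilon\sum_{s\ge t}\beta_s^{1/(1-\alpha)}$.

For $\alpha=1$, the case $c>0$ is impossible once $\beta_tAK<\epsilon$, and the same induction gives $M_t\le\epsilon$ at such dates. In both cases $M_t\to0$.

**Claim 4:** *Under C and TI, if $\Gamma=\sup_t(t+1)\beta_t<\infty$, then $\tilde x$ is uniformly optimal.*

*Proof:* Theorem 4.1 covers productive technologies. So assume that, for each $x>0$, $f(x,r)\le x$ almost surely.

Fix $t,N$ and a stock $y_t$ with $e_t^N(y_t)>0$. We select one path of shocks along which the shadow price never falls. Given $y_s$, let $p_s=(W_s^N)^-(y_s)>0$, and let $(c_s,x_s)$ be optimal in (2.1). If $x_s=0$, stop. Otherwise Lemma A.2(b) provides a shock $r$ such that $y_{s+1}=f(x_s,r)$ satisfies
$$y_{s+1}\le x_s,\qquad e_{s+1}^N(y_{s+1})\ge p_sx_s>0.$$
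It follows that $p_{s+1}\ge p_s$ and $p_sy_s\le p_sc_s+p_{s+1}y_{s+1}$. Since $e_{N+1}^N=0$, the path stops by date $N$. Summing along it,
$$e_t^N(y_t)\le\sum_sp_sc_s,\qquad\sum_sc_s\le K.\tag{5.1}$$

Let $I(m)$ be the length of $\{c\in(0,K]:u^-(c)\ge m\}$. Then $I$ is nonincreasing and $\int_0^\infty I(m)\,dm=\bar u$. Put $m_s=p_s/\beta_s$. Lemma A.2(b) gives $c_s\le I(m_s)$.

Consider the dates on the path at which $2^j\le m_s<2^{j+1}$. If there are any, let $s'$ be the last. Each of them has $\beta_s\le p_{s'}2^{-j}<2\beta_{s'}$, so their weights total at most $2(s'+1)\beta_{s'}\le2\Gamma$. They therefore contribute at most
$$2\Gamma\,2^{j+1}I(2^j)\le8\Gamma\int_{2^{j-1}}^{2^j}I(m)\,dm$$
to $\sum p_sc_s$. For any integer $J$, the dates with $m_s<2^J$ contribute at most $2^J\beta_tK$. So (5.1) gives
$$M_t\le2^J\beta_tK+8\Gamma\int_{2^{J-1}}^\infty I(m)\,dm.$$
Letting $t\to\infty$ and then $J\to\infty$ proves the claim.

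It remains to show that (iv) fails when (i) does. We use two constructions. First, for positive numbers $s_n$, let
$$u(c)=\sum_{n\ge1}2^{-n}(1-e^{-s_nc}).\tag{5.2}$$
This function satisfies (U.1), is strictly increasing and strictly concave, and is smooth for $c>0$. Moreover,
$$u(1/s_n)\ge2^{-n-1},\qquad u'(1/s_n)\ge2^{-n}s_n/e,\qquad u'(0)=\sum_n2^{-n}s_n.$$

Second, for numbers $q_t\ge1$, let
$$f_t(x)=\min\{q_tx/q_{t+1},1\},\qquad y_0=1/q_0.\tag{5.3}$$
The feasible consumption sequences are exactly those with $\sum q_tc_t\le1$. Suppose $u$ is strictly increasing and differentiable for $c>0$. A weakly maximal process cannot be improved by a change at one or two dates. It therefore satisfies
$$\sum_tq_tc_t=1,\qquad\frac{\beta_tu'(c_t)}{q_t}\le\frac{\beta_su'(c_s)}{q_s}\quad\text{for all $t$, whenever }c_s>0.\tag{5.4}$$
If $u'(0)=\infty$, it follows that every $c_t$ is positive and that $\beta_tu'(c_t)=\lambda q_t$ for a constant $\lambda\in(0,\infty)$.

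**Claim 5:** *If $\sup t\beta_t=\infty$, some economy satisfying C, D and TI has no weakly maximal process. If B$_\alpha$ fails, there is such an economy that also satisfies H$_\alpha$.*

*Proof:* Use (5.3) with $q_t=1$, and suppose that a weakly maximal process exists.

If $\sup t\beta_t=\infty$, choose dates $s_n$ with $s_n\beta_{s_n}\ge4^n$ and use (5.2). Then $u'(0)=\infty$, so $\beta_tu'(c_t)=\lambda$. Thus $c_t$ is nonincreasing, and $c_t\le1/(t+1)$. Hence $\lambda\ge\beta_{s_n}u'(1/s_n)\ge2^n/e$ for every $n$, which is impossible.

If B$_\alpha$ fails with $\alpha<1$, take $u(c)=c^\alpha$. Then $c_t$ is a fixed positive multiple of $\beta_t^{1/(1-\alpha)}$, which is infeasible.

If $\beta_t\downarrow b>0$, choose a continuous, positive, strictly decreasing $u'$ with
$$u'(0)=1,\qquad u'(2^{-t-2})=(1-2^{-t-1})\,b/\beta_t.$$
Since $c_t\to0$, (5.4) gives $\beta_su'(c_s)\ge b$ whenever $c_s>0$. Hence $c_s<2^{-s-2}$ for all $s$, contradicting $\sum c_s=1$.

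In Claims 6–8, assume that $\sum\beta_t=\infty$.

**Claim 6:** *Some economy satisfying C and D has no weakly maximal process.*

*Proof:* Partition the dates into consecutive finite blocks $J_1,J_2,\dots$ with $\sum_{t\in J_n}\beta_t\ge4^n$. Let $m_n=1/\min_{t\in J_n}\beta_t$. Use (5.3) with $q_t=\beta_tm_n$ on $J_n$, and (5.2) with $s_n=4^nm_n$. Then $u'(0)=\infty$.

A weakly maximal process would have $u'(c_t)=\lambda m_n$ on $J_n$. Since $u'(1/s_n)\ge2^nm_n/e$, this gives $c_t\ge1/s_n$ on $J_n$ for all large $n$. Then $\sum_{t\in J_n}q_tc_t\ge1$ for all large $n$, which is infeasible.

**Claim 7:** *Some economy satisfying D and TI has no weakly maximal process.*

*Proof:* Let $f(x)=\min\{\max\{2x-1,0\},1\}$ and $y_0=1$. Once anything is consumed, the gap between the stock and $1$ at least doubles each period until the stock is zero. So every process has finite total utility.

It is feasible to consume $2^{-T-2}$ at each of the dates $0,\dots,T$. Choose $T_n$ with $\sum_{t\le T_n}\beta_t\ge4^n$, and use (5.2) with $s_n=2^{T_n+2}$. A total utility of at least $2^{n-1}$ is then feasible for every $n$. So no process is weakly maximal.

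**Claim 8:** *For every $u$ not identically zero, some economy satisfying D has no weakly maximal process.*

*Proof:* Choose dates $t_1<t_2<\cdots$ with $\sum_{t_n<t\le t_{n+1}}\beta_t\ge n$. Let $y_0=1$ and
$$f_t(x)=\begin{cases}\min\{\max\{4x-3,0\},1\}&\text{if }t\in\{t_1,t_2,\dots\},\\ \min\{\max\{x,\min\{3x/2,3/4\}\},1\}&\text{otherwise.}\end{cases}$$
Along any process, $\min\{1-y_t,1/4\}$ never falls. At each date $t_n$ the gap $1-y_t$ is at least quadrupled, or the stock becomes zero. So a process that ever consumes reaches zero in finite time, and every process has finite total utility.

Now consume nothing through date $t_n$, and invest $1/2$ at the dates $t_n<t\le t_{n+1}$. This yields at least $nu(1/4)$, and $u(1/4)>0$ by concavity. So no process is weakly maximal.

Claim 5 gives necessity in the first row of the table and in every cell marked B$_\alpha$. Claims 6 and 7 give it in the remaining cells of the second and third rows. Claim 8 and Theorem 3.2, applied to $u(c)=c$, give it in the last row. Q.E.D.

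### Proof of Theorem 3.2

Since $u(c)>0$ for $c>0$, we can choose a nonincreasing sequence $a_t\to0$ in $(0,1/8]$ with $\sum\beta_tu(a_t)=\infty$. It suffices to keep $a_t$ constant on long enough blocks.

Call the two shocks good and bad. Their production functions $g$ and $h$ will be nondecreasing and $C^\infty$, with
$$g(0)=0,\qquad\min\{2x,1\}\le g(x)\le1,$$
$$h=0\text{ on }[0,1/4],\qquad h(1)=1,\qquad h(x)<x\text{ for }x\notin\{0,1\},$$
$$x-h(x)\le a_t/(t+2)\quad\text{for all $t$ and all }x\in[1-2a_t,1].\tag{5.5}$$
Such a $g$ clearly exists. To construct $h$, take smooth functions $\psi_s:\mathbb R\to[0,1]$, each with bounded derivatives and with zero set $[1-2a_s,1+2a_s]$. Choose $\delta_s>0$ so small that $\psi=\sum\delta_s\psi_s$ is smooth, $\psi\le 1/4$, $|\psi'|\le1/4$, and $\sum_{s>t}\delta_s\le a_t/(t+2)$ for all $t$. Put $h(x)=\chi(x)(x-\psi(x))$, where $\chi$ is smooth and nondecreasing, equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,\infty)$. The displayed properties follow, as do (T.1)–(T.3).

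**Claim 1:** *From stock $1$ at any date $n$, infinite expected utility is feasible.*

*Proof:* Consume $a_t$ when $y_t=1$, and nothing otherwise. Let $F$ be the event that there is no $s\ge n$ for which the $s+2$ shocks following date $s$ are all bad. Then $P(F)\ge1-\sum_{s\ge0}2^{-s-2}=1/2$.

On $F$, a date $s$ with stock $1$ is followed by at most $s+1$ consecutive bad shocks. By (5.5), investment stays at least $1-2a_s\ge3/4$ during this run. The next good shock restores the stock to $1$. Thus $P(x_t\ge1/2)\ge1/2$ for all $t\ge n$. Since $r_{t+1}$ is independent of $x_t$, we get $P(y_{t+1}=1)\ge1/4$. Expected utility is at least $\frac14\sum_{t>n}\beta_tu(a_t)=\infty$.

**Claim 2:** *If $x$ has infinite expected utility, then $y_n=0$ and $k_n=1$ at some finite history of shocks.*

*Proof:* The stocks $0$ and $1$ are absorbing for pure accumulation. From a stock of at most $1/4$, one bad shock leads to $0$. From a larger stock, two good shocks lead to $1$. So the absorption time has finite mean, and the expected utility obtained before it is finite.

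Therefore $x$ consumes a positive amount at some history with $k_t=1$, and there $x_t<1$. The iterates of $h$ from $x_t$ decrease to $0$, the only fixed point below $1$. They reach it in finitely many steps, because $h=0$ on $[0,1/4]$. Appending that many bad shocks gives the required history.

Now fix $y_0>0$ and a feasible $x$. A run of good shocks takes pure accumulation to $1$, so by Claim 1 some process has infinite expected utility. If $x$ has finite expected utility, take that process as $x'$.

Otherwise take the history in Claim 2, and let $x'$ consume nothing before date $n$. If that history occurs, let $x'$ follow Claim 1. If not, let it make the same investments as $x$ from date $n$ on, which is feasible because $k_n\ge y_n$. Relative to $x$, the process $x'$ loses a finite amount before date $n$ and nothing afterwards. After the chosen history, which has positive probability, it earns infinite expected utility while $x$ earns zero. Q.E.D.

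### Proof of Theorem 4.1

Choose $\theta\in(0,1)$ such that $\Omega^+=\{r:f(\bar x,r)\ge\bar x/\theta\}$ has probability $\pi>0$. By concavity,
$$f(x,r)\ge x/\theta\quad\text{for }x\le\bar x,\ r\in\Omega^+.\tag{5.6}$$
Fix $N$, write $W_t=W_t^N$, and let $(\Lambda w)(x)=Ew(f(x,r))$. By Lemma A.3, the function
$$d_t=W_t-\tfrac12(W_{t+1}+\Lambda W_{t+1})$$
is nondecreasing, with values in $[0,\beta_t\bar u]$.

Let $\xi_1,\xi_2,\dots$ be independent fair $0$–$1$ coins, independent of the shocks. Fix $y\in(0,K]$. Define $Y_0=y$ and
$$Y_n=f(Y_{n-1},r_n)\ \text{ if }\xi_n=1,\qquad Y_n=Y_{n-1}\ \text{ if }\xi_n=0.$$
Define $Y_n'$ with the same coins and shocks, starting from $\theta y$. Then $\theta Y_n\le Y_n'\le Y_n$. Let $\tau$ be the first $n\ge0$ with $Y_n>\bar x$.

Iterating the definition of $d_t$ until $\tau$, and recalling that $W_s=0$ for $s>N$, we obtain
$$\begin{aligned}W_t(y)-W_t(\theta y)={}&\sum_{n\ge0}E[d_{t+n}(Y_n)-d_{t+n}(Y_n');\ \tau>n]\\&+E[W_{t+\tau}(Y_\tau)-W_{t+\tau}(Y_\tau');\ \tau<\infty].\end{aligned}\tag{5.7}$$
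Since $Y_\tau'\ge\theta\bar x$, Lemma A.4 bounds the last term by $A(\theta\bar x)\beta_t$.

**Claim:** *For every nondecreasing function $d$, every real $v$ and every $n$,*
$$P\big(\tau>n,\ d(Y_n')\le v<d(Y_n)\big)\le[\pi(n+1)]^{-1/2}.$$

*Proof:* Condition on $r_1,\dots,r_n$ and on the coins at those dates $i\le n$ with $r_i\notin\Omega^+$. The remaining coins form a uniform vector in $\{0,1\}^m$, where $m$ counts the dates $i\le n$ with $r_i\in\Omega^+$. We show that no two vectors producing the event are ordered coordinatewise.

Suppose that $\xi$ produces the event, that $\hat\xi\ge\xi$, and that they first differ at date $i$. All of $Y_0(\xi),\dots,Y_n(\xi)$ are at most $\bar x$. So (5.6) gives
$$Y_i'(\hat\xi)\ge Y_{i-1}'(\xi)/\theta\ge Y_{i-1}(\xi)=Y_i(\xi).$$
The inequality $Y_j'(\hat\xi)\ge Y_j(\xi)$ persists for $i<j\le n$. Where the coins agree, this follows from monotonicity. Where they differ,
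$$Y_j'(\hat\xi)\ge f(Y_{j-1}(\xi),r_j)\ge Y_{j-1}(\xi)=Y_j(\xi).$$
Hence $d(Y_n'(\hat\xi))\ge d(Y_n(\xi))>v$, and $\hat\xi$ does not produce the event.

By the theorem of Sperner (1928), a subset of $\{0,1\}^m$ with no two ordered members has at most $\binom m{\lfloor m/2\rfloor}$ elements. This number is at most $2^m/\sqrt{m+1}$. Finally, $m$ is binomial with parameters $n$ and $\pi$, so
$$E(m+1)^{-1/2}\le[E(m+1)^{-1}]^{1/2}\le[\pi(n+1)]^{-1/2}.$$
This proves the claim.

Integrating the claim over $v\in[0,\beta_{t+n}\bar u]$ bounds the $n$-th summand of (5.7). By concavity, $(1-\theta)e_t^N(y)\le W_t(y)-W_t(\theta y)$. Therefore
$$(1-\theta)M_t\le A(\theta\bar x)\beta_t+\frac{\bar u}{\sqrt\pi}\sum_{n\ge0}\frac{\beta_{t+n}}{\sqrt{n+1}}.$$
Lemma A.2(a) and (U.2) now give (4.1). If $\sum\beta_n/\sqrt{n+1}<\infty$, then $\beta_t\to0$, and the right side of (4.1) tends to zero by dominated convergence. Q.E.D.

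### Proof of Theorem 4.2

Put $z(c)=2+\log(1/c)$, with $z(0)=\infty$. On $(0,1]$ we have
$$\varphi(c):=cu'(c)=\eta z(c)^{-1-\eta},\qquad c^2u''(c)=\eta z(c)^{-2-\eta}[1+\eta-z(c)]<0.$$
So $u$ satisfies (U.1). The technology is productive and satisfies C and TI.

Suppose that $x^*$ is optimal. We show that $x^*$ must come within a fixed amount of the maximum at every horizon, and that two nearby horizons make incompatible demands on it.

**Claim 1:** *$R=\sup_T[V_T-U_T(x^*)]$ is finite.*

*Proof:* A process is a list of investments indexed by countably many finite histories. The feasible processes form a convex, compact, metrizable set in the product topology, and each $U_T$ is continuous on it. By optimality, this set is the union of the closed sets
$$F_n=\{x:U_T(x)\le U_T(x^*)+n\text{ for all }T\}.$$
By Baire's theorem, some $F_n$ contains a nonempty relatively open set that restricts only the investments up to some date $m$.

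Mix a member of this open set with a small proportion of pure accumulation. This gives a member whose stock at date $m+1$ is always at least some $\delta>0$. Every feasible continuation of it after date $m$ lies in $F_n$. Hence $W_{m+1}^T(\delta)\le U_T(x^*)+n$ for $T>m$. On the other hand, Lemma A.4 gives
$$V_T\le(m+1)\bar u+W_{m+1}^T(1)\le(m+1)\bar u+A(\delta)+W_{m+1}^T(\delta).$$
This proves the claim.

Fix $\epsilon$ with $0<6\epsilon<(1-\eta)/2-\gamma$. For large $T$, set
$$a=T^{1/2-\epsilon},\qquad b=T^{1/2+\epsilon},\qquad L=\lfloor T^{1-3\epsilon}\rfloor.$$
Below, $\rho_1,\rho_2,\rho_3$ are positive constants independent of $T$.

**Claim 2:** *For large $T$, some date $S\in(T^{1-\epsilon},T]$ satisfies $P(a\le z(y_S^*)\le b)\ge\rho_1T^{-\epsilon}$.*

*Proof:* The process $Z_t=\log_2(1/k_t)$ starts at zero and obeys $Z_{t+1}=\max\{Z_t\pm1,0\}$. So $Z_t$ has the law of the maximum of a simple random walk over $t$ steps. The reflection principle gives $P(Z_t=j)\le(t+1)^{-1/2}$, and Doob's inequality gives $EZ_t\le2\sqrt t$. Since $\eta<1$, it follows that, uniformly in $t\geq0$ and $w\ge1$,
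$$E[u(k_t);\ z(k_t)<w]=O\big(w^{1-\eta}(t+1)^{-1/2}\big).\tag{5.8}$$
Taking $w=\sqrt{t+1}$ shows that $Eu(k_t)=O((t+1)^{-\eta/2})$.

It is feasible to consume at least $k_t/(T+1)$ at every date $t\le T$: average the $T+1$ processes that each consume everything at a single date. Let $\sigma=1-\gamma-\eta/2$. Jensen's inequality for the convex function $z^{-\eta}$ gives $V_T\ge\rho_2T^\sigma$. By Claim 1,
$$\sum_{t\le T}\beta_tEu(y_t^*)\ge\rho_2T^\sigma-R.$$

Since $y_t^*\le k_t$, three parts of this sum are negligible:

- the dates $t\le T^{1-\epsilon}$ contribute $O(T^{(1-\epsilon)\sigma})$;
- the events $z(y_t^*)<a$ contribute $O(T^{\sigma-\epsilon(1-\eta)})$, by (5.8);
- the events $z(y_t^*)>b$ contribute $O(T^{\sigma-\epsilon\eta})$.

The rest is at most $O(T^{\sigma+\epsilon\eta})$ times the largest of the probabilities in the claim. The claim follows.

For this $S$ and $m\ge1$, define the conditional shortfall
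$$R_m=W_S^{S+m-1}(y_S^*)-E\Big[\sum_{t=S}^{S+m-1}\beta_tu(c_t^*)\ \Big|\ r_1,\dots,r_S\Big]\ge0.$$
Following $x^*$ before date $S$ and optimizing afterwards shows that $ER_m\le R$.

**Claim 3:** *For large $T$, $3R_L+R_{2L}\ge\frac12\beta_SL\eta b^{-1-\eta}$ at every history with $a\le z(y_S^*)\le b$.*

*Proof:* Condition on such a history. All error terms below are uniform over these histories. Let $\kappa_t$ be pure accumulation from $y_S^*$ at date $S$, and put $\varphi_0=\varphi(y_S^*)\ge\eta b^{-1-\eta}$.

As before, it is feasible to consume at least $\kappa_t/m$ for $m$ periods. Hence
$$3R_L+R_{2L}\ge E\sum_{t=S}^{S+2L-1}\beta_tX_t,$$
where
$$X_t=\begin{cases}3u(\kappa_t/L)+u(\kappa_t/(2L))-4u(c_t^*),&t<S+L,\\ u(\kappa_t/(2L))-u(c_t^*),&t\ge S+L.\end{cases}$$

Let $G$ be the event that $|\log(r_{S+1}\cdots r_t)|\le aT^{-\epsilon/4}$ for all $S<t<S+2L$. By Hoeffding's inequality, $P(G^c)\le4L\exp(-T^{\epsilon/2}/4)$. The $X_t$ are bounded, so the contribution of $G^c$ is smaller than any power of $1/T$.

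On $G$, for large $T$, the ceiling in $f$ is never reached and $\kappa_t=y_S^*r_{S+1}\cdots r_t$. The fractions $\lambda_t=c_t^*/\kappa_t$ therefore sum to at most $1$ over these $2L$ dates. Also, on $G$,
$$\varphi(c)=(1+o(1))\varphi_0\quad\text{for }\kappa_t/(4L)\le c\le\kappa_t/L.$$
So halving consumption within this range lowers $u$ by $(1+o(1))\varphi_0\log2$.

By concavity,
$$u(\mu\kappa_t)-u(c_t^*)\ge\varphi(\mu\kappa_t)(1-\lambda_t/\mu).$$
Use $\mu=1/L$ at the first $L$ dates and $\mu=1/(4L)$ at the last $L$ dates. Up to errors $o(1)(1+L\lambda_t)$, this gives
$$\frac{X_t}{\varphi_0}\ge\begin{cases}4-4L\lambda_t-\log2,&t<S+L,\\ 1-4L\lambda_t+\log2,&t\ge S+L.\end{cases}$$
Since $L=o(S)$, we have $\beta_t=(1+o(1))\beta_S$ at these dates. Thus, on $G$,
$$\sum_t\beta_tX_t\ge\beta_S\varphi_0L\Big(5-4\sum_t\lambda_t-o(1)\Big)\ge\beta_S\varphi_0L(1-o(1)).$$
This proves the claim.

Claims 2 and 3 give
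$$4R\ge E[3R_L+R_{2L}]\ge\rho_3T^{(1-\eta)/2-\gamma-6\epsilon}.$$
The right side tends to infinity, contradicting Claim 1. Q.E.D.

## 6. Appendix

**Lemma A.1 (Uniform Tails):** *For a constant $b$, let $J_T(x)=U_T(x)-b\sum_{t\le T}\beta_t$. Suppose that $J_T(x)$ is bounded below for some feasible $x$. Suppose also that there are numbers $\epsilon_S\to0$ with $J_T(x)\le J_S(x)+\epsilon_S$ for all feasible $x$ and all $T>S$. Then $\tilde x$ is uniformly optimal.*

*Proof:* The maxima $v_T=J_T(x^T)$ form a bounded sequence, and $v_T\le J_S(x^T)+\epsilon_S$. By (2.2), $\bar v=\limsup_Tv_T\le J_S(\tilde x)+\epsilon_S$. Hence
$$0\le V_S-U_S(\tilde x)=v_S-J_S(\tilde x)\le v_S-\bar v+\epsilon_S,$$
and the right side has upper limit zero. Q.E.D.

**Lemma A.2 (The Value of the Stock):** *Assume Condition C.*

*(a) $V_T-U_T(\tilde x)\le2M_{T+1}$.*

*(b) Let $y>0$ and $t\le N$. Let $x$ be a maximizer in (2.1), and put $c=y-x$ and $p=(W_t^N)^-(y)$. Then $px\le Ee_{t+1}^N(f_t(x,r))$. If $c>0$, then $p\le\beta_tu^-(c)$.*

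*Proof:* (a) For $N>T$, average the investments of $x^T$ and $x^N$ through date $T$. The resulting process is feasible and consumes at least the average of their consumptions. Its stock at date $T+1$ is at least $y_{T+1}^N/2$. Therefore
$$\tfrac12[V_T+U_T(x^N)]+EW_{T+1}^N(y_{T+1}^N/2)\le V_N=U_T(x^N)+EW_{T+1}^N(y_{T+1}^N).$$
Concavity gives $W_{T+1}^N(y)-W_{T+1}^N(y/2)\le e_{T+1}^N(y/2)\le M_{T+1}$. So $V_T-U_T(x^N)\le2M_{T+1}$. Now let $N\to\infty$ and use (2.2).

(b) From the stock $y-hx$, with $0<h\le1$, one may consume $c$ and invest $(1-h)x$. Writing $y'=f_t(x,r)$, we get
$$W_t^N(y)-W_t^N(y-hx)\le E[W_{t+1}^N(y')-W_{t+1}^N((1-h)y')].$$
Divide by $h$ and let $h\downarrow0$. The quotients on the right are bounded and decrease to $e_{t+1}^N(y')$, which gives the first inequality. Reducing consumption instead of investment gives the second. Q.E.D.

**Lemma A.3 (Monotone Increments):** *Assume C and TI, and write $W_t=W_t^N$. Both $W_t-\Lambda W_{t+1}$ and $W_t-W_{t+1}$ are nondecreasing on $[0,K]$, with values in $[0,\beta_t\bar u]$.*

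*Proof:* Both functions vanish for $t>N$. For $t\le N$, the function $H=\Lambda W_{t+1}$ is concave and nondecreasing, and
$$W_t(y)-H(y)=\max_{0\le c\le y}\{\beta_tu(c)-[H(y)-H(y-c)]\}.$$
This lies in $[0,\beta_t\bar u]$. It is nondecreasing because the maximand is nondecreasing in $y$ and the choice set grows with $y$.

For the second function we use backward induction. At $t=N$ it equals $\beta_Nu$. For $t<N$, put $\hat H=\Lambda W_{t+2}$. By the induction hypothesis, $H-\hat H$ is nondecreasing with values in $[0,\beta_{t+1}\bar u]$. Comparing the maximands in (2.1) gives
$$0\le W_t-W_{t+1}\le(\beta_t-\beta_{t+1})\bar u+\beta_{t+1}\bar u=\beta_t\bar u.$$

Now let $y<y'$. Let $(c,x)$ be optimal for $W_t(y)$, and let $(c',x')$ be optimal for $W_{t+1}(y')$. Write $y'-y=h_1+h_2$ with $0\le h_1\le(c'-c)^+$ and $0\le h_2\le(x'-x)^+$. Then $(c+h_1,x+h_2)$ is feasible from $y'$, and $(c'-h_1,x'-h_2)$ is feasible from $y$. Using concavity, (U.2) and the monotonicity of $H-\hat H$,
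$$\begin{aligned}W_t(y')-W_t(y)&\ge\beta_t[u(c+h_1)-u(c)]+H(x+h_2)-H(x)\\&\ge\beta_{t+1}[u(c')-u(c'-h_1)]+\hat H(x')-\hat H(x'-h_2)\\&\ge W_{t+1}(y')-W_{t+1}(y).\end{aligned}$$
Q.E.D.

**Lemma A.4 (Stocks Away from Zero):** *Assume C and TI, and let the technology be productive. For each $y\in(0,K]$ there is $A(y)<\infty$, independent of $t$, $N$ and the weights, such that*
$$W_t^N(K)-W_t^N(y)\le A(y)\beta_t.$$

*Proof:* Put $\Delta(y)=W_t(K)-W_t(y)$. This function is nonnegative, nonincreasing and convex. Since
$$\Lambda W_t-W_t=\Lambda(W_t-W_{t+1})-(W_t-\Lambda W_{t+1}),$$
Lemma A.3 gives $|\Lambda\Delta-\Delta|\le\beta_t\bar u$.

Let $\mathcal S$ be the set of $y$ for which a constant $A(y)$ exists. It is an interval containing $K$. Suppose that $a=\inf\mathcal S>0$.

First suppose $P(f(a,r)<a)>0$. By continuity there are $a'\in(0,a)$ and $y\in\mathcal S$ with $\pi'=P(f(y,r)\le a')>0$. Here $y$ is slightly above $a$, or $y=K$ if $a=K$. Then
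$$\pi'\Delta(a')\le\Lambda\Delta(y)\le(A(y)+\bar u)\beta_t.$$
So $a'\in\mathcal S$, a contradiction.

Otherwise $f(a,r)\ge a$ almost surely. Let $y=\min\{a/2,\bar x\}$. By concavity, $f(y,r)\ge y$ almost surely. By (5.6), $f(y,r)\ge y/\theta$ with probability at least $\pi$; in particular $y/\theta\le K$. Hence
$$\pi[\Delta(y)-\Delta(y/\theta)]\le\Delta(y)-\Lambda\Delta(y)\le\beta_t\bar u.$$
Convexity and $\Delta(K)=0$ then give
$$\Delta(y)\le\frac{K-y}{y/\theta-y}\cdot\frac{\beta_t\bar u}{\pi}.$$
So $y\in\mathcal S$, again a contradiction. Q.E.D.

## References

Brock, W. A. (1970): "On Existence of Weakly Maximal Programmes in a Multi-Sector Economy." *Review of Economic Studies* 37: 275–280.

Brock, W. A., and Gale, D. (1969): "Optimal Growth under Factor Augmenting Progress." *Journal of Economic Theory* 1: 229–243.

Brock, W. A., and Mirman, L. J. (1973): "Optimal Economic Growth and Uncertainty: The No Discounting Case." *International Economic Review* 14: 560–573.

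Cai, D., and Nitta, T. G. (2008): "Limit of the Solutions for the Finite Horizon Problems as the Optimal Solution to the Infinite Horizon Optimization Problems." arXiv:0803.4050.

Erdős, P. (1945): "On a Lemma of Littlewood and Offord." *Bulletin of the American Mathematical Society* 51: 898–902.

Gale, D. (1967): "On Optimal Development in a Multi-Sector Economy." *Review of Economic Studies* 34: 1–18.

Hammond, P. J., and Kennan, J. (1979): "Uniformly Optimal Infinite Horizon Plans." *International Economic Review* 20: 283–296.

Harvey, C. M. (1995): "Proportional Discounting of Future Costs and Benefits." *Mathematics of Operations Research* 20: 381–399.

Majumdar, M., and Mitra, T. (1982): "Intertemporal Allocation with a Non-Convex Technology: The Aggregative Framework." *Journal of Economic Theory* 27: 101–136.

Mitra, T. (1979): "On Optimal Economic Growth with Variable Discount Rates: Existence and Stability Results." *International Economic Review* 20: 133–145.

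Mitra, T., and Nyarko, Y. (1991): "On the Existence of Optimal Processes in Non-Stationary Environments." *Journal of Economics* 53: 245–270.

Schäl, M. (1975): "Conditions for Optimality in Dynamic Programming and for the Limit of $n$-Stage Optimal Policies to Be Optimal." *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 32: 179–196.

Sperner, E. (1928): "Ein Satz über Untermengen einer endlichen Menge." *Mathematische Zeitschrift* 27: 544–548.

Weitzman, M. L. (2001): "Gamma Discounting." *American Economic Review* 91: 260–271.

Zaslavski, A. J. (2014): *Turnpike Phenomenon and Infinite Horizon Optimal Control*. Cham: Springer.
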